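# On the Admissibility of Static Mechanisms in Robust Dynamic Mechanism Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal faces the same strategic agent for $T$ rounds, and the agent's shocks are i.i.d. from a distribution that only he knows. Balseiro, Kim and Russo (2021) showed that repeating a single-round mechanism often minimizes worst-case regret. This leaves open whether dynamics offer a *free lunch*: a large gain against some distributions and essentially no loss against any. We settle this question for every static mechanism in every nondegenerate finite game. Either each dynamic mechanism that gains $G$ somewhere loses at least $G/C$ elsewhere, with $C$ independent of $T$, or some dynamic mechanism gains linearly at every full-support distribution and loses at most $o(T)$ anywhere. One linear program, which does not involve $T$, decides between the two. With quasilinear payments, the first alternative holds for every mechanism that is undominated in a single round. With a continuum of shocks, the answer depends on whether the lowest types are pooled. For example, minimax pricing on $[a,1]$ has no free lunch if $a<1/e$ and is dominated at every horizon if $a\ge 1/e$.

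**Keywords:** strategic learning • robust mechanism design • admissibility • linked decisions • dynamic pricing

## 1. Introduction

An ad exchange that sells to the same advertiser every day can ignore their common history, or it can tailor its offers to what the advertiser reveals. Balseiro, Kim and Russo (2021), henceforth BKR, give a reason to ignore it. In a broad class of games, no dynamic mechanism has lower worst-case regret than the repetition of a single-round mechanism.

Their worst case is an agent whose preferences never change. The exchange may reply that its advertisers are not like that, and ask for a mechanism that matches the static one against everybody and beats it against typical agents. Minimax optimality does not rule this out. In statistics, repeating a minimax rule over many problems is often minimax, yet Robbins (1951) and Stein (1956) showed that it can be improved substantially at little or no cost. We ask when the same happens in mechanism design. Where it does not, dynamics are futile in a much stronger sense than was known. Where it does, the static mechanism leaves a linear gain unclaimed despite being minimax optimal.

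### 1.1. Contributions

Our main result is a dichotomy for finite games with $k$ shocks (Theorem 1). Consider $k$ simultaneous copies of the single-round problem. If running the static mechanism on each copy is undominated there, then every dynamic mechanism pays for a gain at any distribution with a proportional loss at another. Otherwise, in nondegenerate games, a menu of quotas yields a free lunch. The result needs no benchmark and no convexity assumption.

We then identify the role of money (Theorem 2). With a constant exchange rate between the two parties, a mechanism undominated in one round has no free lunch. For a class of games, it follows that every minimax optimal dynamic mechanism suffers the full minimax regret at *every* distribution (Corollary 1). The impossibility extends to several agents who do not know each other's distributions (Proposition 3).

For screening on an interval, even constant exchange rates do not prevent a free lunch. There is none if the lowest types are pooled or excluded, and there is one if they are strictly separated (Theorem 3). It can raise the seller's share of the surplus from nearly zero to nearly one (Proposition 2).

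### 1.2. Related Work

**1.2.1. Bayesian Mechanism Design.** Quotas are due to Jackson and Sonnenschein (2007). Ball, Jackson and Kattwinkel (2022) and Ball and Kattwinkel (2026) bound the lies that quotas induce. Our agent chooses his own quota, and we make his incentives strict by a perturbation in the spirit of Abreu and Matsushima (1992). Screening before shocks arrive goes back to Courty and Li (2000), and writing shocks as functions of latent variables follows Eső and Szentes (2007).

**1.2.2. Robust Mechanism Design.** Besides BKR, the closest work is Carroll (2017), who proves that separate screening is maxmin optimal when only marginal distributions are known. The Markov chain in our proof of Proposition 3 is his construction. We index its coordinates by latent shocks, which makes one prior work at all horizons. Undominated static mechanisms are studied by Manelli and Vincent (2007), Börgers, Li and Wang (2024), and Mishra and Patil (2025). Sanguanmoo (2027) gives conditions under which a refund contract is undominated in two-period screening with known demand. To our knowledge, no earlier work characterizes when a repeated mechanism can be improved for free.

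**1.2.3. Strategic Learning.** Amin et al. (2013) and Zuo (2026) prove regret lower bounds against a buyer with a fixed value. Albert et al. (2025) ask when dynamic policies beat static ones in Bayesian Stackelberg games. Those results concern a worst case or an average, whereas ours constrain performance at each distribution.

## 2. Model

We use the model of BKR. There are outcomes $\Omega$, shocks $\Theta$, and utilities $u(\theta,\omega)$ for the principal and $v(\theta,\omega)$ for the agent. An outcome $\emptyset$ gives both parties zero. The agent privately learns $F\in\Delta(\Theta)$ in Round 0, when he sends a message or quits. In each Round $t=1,\dots,T$ he privately observes an independent shock $\theta_t\sim F$ and sends a message. The mechanism then selects $\omega_t$ as a possibly random function of the history. Utilities add up over rounds and are assumed integrable. The agent can randomize and remembers his draws.

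A mechanism $A$ includes a recommended strategy, which must be optimal for the agent at every $F$. Let $\Pi(A,F,T)$ be the principal's expected utility. Put $\mathrm{OPT}(F,T)=\sup_A\Pi(A,F,T)$ and $\mathrm{Regret}(A,F,T)=\mathrm{OPT}(F,T)-\Pi(A,F,T)$.

Throughout, $S$ is a single-round direct mechanism that is incentive compatible (IC) and individually rational (IR), and $S^{\times T}$ is its repetition. Define
$$\mathrm{Gain}(A,F,T)=\Pi(A,F,T)-\Pi(S^{\times T},F,T),\qquad \mathrm{Loss}(A,T)=\sup_F\,[-\mathrm{Gain}(A,F,T)]_+ .$$

We say that $S$ has a **free lunch** if there are mechanisms $A_T$ with $\mathrm{Loss}(A_T,T)=o(T)$ and $\liminf_T \mathrm{Gain}(A_T,F,T)/T>0$ for some $F$. We call $S$ **admissible** if no single-round direct IC/IR mechanism gives the principal weakly more at every shock and strictly more at one.

**Example 1 (Allocation Without Money).** Let $\Theta=\{1,3\}$, $v=\theta q$ and $u=(\theta-2)q$, where $q$ is the probability of allocating a resource. IC forces $q$ to be constant, and $q=1/2$ is both minimax and admissible. Now let the agent take one unit in each pair of rounds. It is optimal for him to take it in the first round exactly when his shock is 3. The principal gains $F(1)F(3)$ per round and never loses.

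## 3. A Dichotomy for Finite Games

A *finite game* has $k=|\Theta|<\infty$ and is of one of two kinds. Either $\Omega$ is finite, or the game has *payments*: $\Omega=\Omega^0\times\mathbb R$ with $\Omega^0$ finite, and
$$u=u^0(\theta,\omega^0)+\alpha_\theta p,\qquad v=v^0(\theta,\omega^0)-p,\qquad \alpha_\theta\ge0 .$$

We describe a lottery by the probabilities of the non-null outcomes and, if there are payments, the expected payment. Lotteries then form a polyhedron $X\subset\mathbb R^d$ with nonempty interior, in which $0$ represents $\emptyset$. Expected utilities are inner products $u_\theta x$ and $v_\theta x$. We write $S=(x_\theta)_{\theta\in\Theta}$.

### 3.1. The Linking Test

An element $\tau\in\Theta^\Theta$ has two readings. It is a profile $(\tau_j)_{j\in\Theta}$ of shocks in $k$ copies of the problem. It is also a map that relabels shocks, and we write $\tau F$ for the image of $F$ under this map.

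A *linked mechanism* assigns lotteries $Y_j(\tau)\in X$ such that
$$\sum_j v_{\tau_j}Y_j(\tau)\ \ge\ \max\Big\{0,\ \sum_j v_{\tau_j}Y_j(\tau')\Big\}\qquad\text{for all }\tau,\tau'. \tag{1}$$
Its gain at $\tau$ is $g_Y(\tau)=\sum_j u_{\tau_j}(Y_j(\tau)-x_{\tau_j})$.

We say that $S$ **passes the linking test** if every linked mechanism with $g_Y\ge0$ has $g_Y\equiv0$. Equivalently, the linear program that maximizes $\sum_\tau g_Y(\tau)$ subject to (1) and $g_Y\ge0$ has value zero.

### 3.2. Main Result

The following condition is used only to construct free lunches. It holds for generic utilities. With payments, it says only that different shocks have different preferences.

**Assumption 1 (Nondegeneracy).** *The vectors $v_\theta$ are nonzero and have distinct directions. At each shock, either some outcome gives the agent positive utility, or every outcome other than $\emptyset$ gives him negative utility.*

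**Theorem 1.** *Consider any finite game and any $S$.*

*(a) If $S$ passes the linking test, there is a full-support distribution $m$ on $\Theta^\Theta$ such that, for all $T$, $F$ and $A$,*
$$\sum_\tau m(\tau)\,\mathrm{Gain}(A,\tau F,T)\le0. \tag{2}$$
*In particular, with $C=1/m(\mathrm{id})$,*
$$\sup_F \mathrm{Gain}(A,F,T)\le C\cdot\mathrm{Loss}(A,T). \tag{3}$$

*(b) If $S$ fails the test and Assumption 1 holds, there are $c_1,c_2>0$ and mechanisms $A_T$ such that, for all $T$ and $F$,*
$$\mathrm{Gain}(A_T,F,T)\ \ge\ c_1T\min_\theta F(\theta)^k-c_2T^{5/6}.$$
*This holds for every best response of the agent.*

Under Assumption 1, therefore, $S$ has a free lunch if and only if it fails the test. There is no intermediate case in which gains are costly but the ratio of gains to losses is unbounded.

Inequality (2) also has a Bayesian reading. Whatever $F$ the principal suspects, there is a prior giving $F$ probability at least $1/C$ under which $S^{\times T}$ is exactly optimal at every horizon.

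### 3.3. The Role of Money

Let $N(\theta)=\{\theta':v_{\theta'}x_\theta=v_{\theta'}x_{\theta'}\}$ be the shocks that are indifferent to reporting $\theta$. Define
$$Q_\theta=\{y\in\mathrm{cone}(X-x_\theta):\ v_{\theta'}y\le v_\theta y\ \text{ for all }\theta'\in N(\theta)\}.$$
Call $\kappa\in\mathbb R$ a *shadow price* at $\theta$ if $(u_\theta+\kappa v_\theta)y\le0$ for all $y\in Q_\theta$. It measures what a marginal unit of the agent's utility costs the principal at that shock.

**Proposition 1.** *If no number is a shadow price at every shock, then $S$ fails the linking test.*

In that case the principal can deliver utility where it is cheap and take it back where it is expensive. With payments, this is the only source of a free lunch for an admissible mechanism.

**Theorem 2.** *Consider a finite game with payments.*

*(a) If $\alpha_\theta$ is constant and $S$ is admissible, then (2) and (3) hold for some full-support $m$.*

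*(b) If $\alpha_\theta$ is not constant, then every $S$ fails the linking test.*

BKR (Proposition 2) show that each mechanism has nearly the minimax regret, or more, at *some* point mass. When $S$ equalizes regret, nearly optimal mechanisms have nearly that regret everywhere.

**Corollary 1.** *Suppose that $\alpha_\theta\equiv\alpha>0$, that $u^0$ does not depend on the shock, and that an admissible $S$ has single-round regret $r$ at every point mass. If $\sup_F\mathrm{Regret}(A,F,T)\le rT+\epsilon$ with $\epsilon\ge0$, then $\mathrm{Regret}(A,F,T)\ge rT-C\epsilon$ for every $F$.*

### 3.4. Proof Sketch for Theorem 1

Fix $F$ and generate the shocks of type $\tau F$ as $\tau(\zeta_t)$, with $\zeta_t\sim F$. The latent variable sorts the rounds into $k$ classes, and the shock is constant on each class. An agent can simulate the latent variables, so each relabeled type can imitate every other. Averaging outcomes within classes thus turns a mechanism of any length into a linked mechanism on $k$ copies. This gives part (a).

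For part (b), the principal treats each report as one coordinate of a dominating linked mechanism and samples the other coordinates from a distribution announced by the agent. A quota holds the agent to his announcement, and a small perturbation makes frequent lies unprofitable. Appendix A contains the proofs for this section.

## 4. A Continuum of Shocks

Let $\Theta=[a,b]$. An outcome is $(q,p)\in[0,\bar q]\times\mathbb R$, with $v=\theta q-p$ and $u=p-c(q)$. The cost $c$ is continuous and convex, with $c(0)=0$.

Let $S$ have a continuous nondecreasing allocation $q(\theta)$, rent $U_S(\theta)=\int_a^\theta q$, and payment $p(\theta)=\theta q(\theta)-U_S(\theta)$. We assume that $c$ is $C^2$ on $[q(a),q(b)]$, and that $S$ maximizes a virtual surplus.

**Assumption 2.** *There is a bounded function $h$, continuous and positive on $[a,b)$ and with $h(b)=0$, such that $q(\theta)$ maximizes $(\theta-h(\theta))x-c(x)$ over $x\in[0,\bar q]$ for every $\theta$.*

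The function $h$ plays the role of an inverse hazard rate.

**Theorem 3.** *Suppose Assumption 2 holds.*

*(a) If $q$ is constant on some interval $[a,a']$ with $a'>a$, there is a function $\psi$ with $\psi(0)=\psi(0+)=0$ such that, for all $T$, $A$ and $\epsilon\ge0$,*
$$\mathrm{Loss}(A,T)\le\epsilon T\quad\Longrightarrow\quad\sup_F\mathrm{Gain}(A,F,T)\le\psi(\epsilon)T.$$
*If $q$ is Lipschitz and $\int_a^b d\theta/h(\theta)<\infty$, one can take $\psi(\epsilon)=C(\sqrt\epsilon+\epsilon)$.*

*(b) If $q$ increases at a rate of at least $\gamma>0$ on some $[a,a']$ with $a'>a$, there are $a''>a$ and $c_1>0$ such that, for every $T\ge1$, some mechanism $A$ satisfies*
$$\mathrm{Gain}(A,F,T)\ge c_1T\,\mathrm{Var}_F(\min\{\theta,a''\})\qquad\text{for all }F.$$

In part (b) the principal sells a small part of the quantity forward, in Round 0. Her profit from that part can be made concave in the type, so replacing the shock by its mean helps her.

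In part (a) we move all shocks upward at speed $h$. Along this flow, a shortfall in the agent's rent can grow only at a bounded exponential rate. Convexity lets us hold some shocks back in the pooled interval while others advance. Starting from the point mass at $a$, we thereby control the rent at every distribution. Appendix B gives the proof.

## 5. Applications

### 5.1. Dynamic Selling

Let $c=0$, $\bar q=1$ and $\Theta=[a,1]$ with $0\le a<1$. Consider the Bergemann and Schlag (2008) allocation $q(\theta)=(1+\ln\theta)_+$. With $a_*=\max\{a,1/e\}$, its worst-case regret is $-a_*\ln a_*$. The equal-revenue prior on $[a_*,1]$ shows that this is minimal, so its repetition is minimax by BKR's Theorem 1.

Assumption 2 holds with $h(\theta)=\max\{\theta,1/e\}$ for $\theta<1$. Theorem 3 gives a sharp threshold.

**Corollary 2.** *If $a<1/e$, every mechanism satisfies $\sup_F\mathrm{Gain}\le C(\sqrt{T\cdot\mathrm{Loss}}+\mathrm{Loss})$. If $a\ge1/e$, some mechanism earns weakly more at every distribution and linearly more at every full-support distribution.*

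Finite grids behave differently. For values $\theta_1<\dots<\theta_k$ in $[1/e,1]$, post $\theta_i$ with probability $1-\theta_{i-1}/\theta_i$ for $i\ge2$, and post $\theta_1$ otherwise. This mechanism has constant regret. It is optimal for the equal-revenue prior on the grid, hence admissible, so Corollary 1 applies.

The free lunch on an interval can be large. On $[1,b]$, the mechanism $q(\theta)=\rho(1+\ln\theta)$, $p(\theta)=\rho\theta$ with $\rho=1/(1+\ln b)$ attains the best guaranteed share of the surplus (Eren and Maglaras 2010). Its repetition earns exactly $\rho\,\mathrm{OPT}(F,T)$ at every $F$.

**Proposition 2.** *For $b>e$ and every $T$, some mechanism earns at least $\rho\,\mathrm{OPT}(F,T)$ at every $F$ and earns $\frac{\ln b-\ln\ln b}{1+\ln b}\,\mathrm{OPT}(F_0,T)$ at some $F_0$.*

### 5.2. Contracting with Hidden Costs

In Section 4.2 of BKR, the agent has marginal cost $t\in[\underline t,\bar t]$ and the principal has revenue $R(q)$. Take $R''<0$. Their minimax allocation solves $(q^*)'=-q^{\mathrm{FB}}/h$, where $q^{\mathrm{FB}}$ is the first-best output and $h(t)=R'(q^*(t))-t$.

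Suppose that every type produces, so that $q^*(\bar t)>0$. BKR show that $h(\underline t)=0$ and that $h>0$ in the interior. Since $h'=|R''(q^*)|q^{\mathrm{FB}}/h-1$, the function $h$ cannot fall to zero at $\bar t$. Moreover, $|(q^*)'|$ is bounded away from zero. Setting $\theta=-t$ and $c=-R$ in Theorem 3(b) gives the following.

**Corollary 3.** *If every type produces, BKR's minimax contract is dominated at every horizon.*

## 6. Extensions and Discussion

**Several agents.** Let agent $i$ have a finite shock space $\Theta_i$ and utility $v_i^0(\theta_i,\omega)-p_i$, with $\omega$ in a finite set. The principal's utility is $u^0(\theta,\omega)+\alpha\sum_ip_i$ with $\alpha\ge0$. Shocks are independent across agents. Each agent knows only his own distribution and can secure zero by quitting. For a full-support product prior $\mu$, let $V(\mu)$ be the optimal single-round value under Bayesian IC and interim IR.

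**Proposition 3.** *There are full-support distributions $m_i$ on $\Theta_i^{\Theta_i}$, with all coordinate marginals equal to $\mu_i$, such that the following holds for all $T$ and $F_1,\dots,F_n$. If agent $i$ has distribution $\tau_iF_i$, with independent $\tau_i\sim m_i$, then every Bayes–Nash equilibrium of every dynamic mechanism gives the principal at most $TV(\mu)$ in expectation.*

If a dominant-strategy mechanism attains $V(\mu)$, as Myerson's optimal auction does, its repetition attains this bound. Hence (3) holds for it, with $C=1/\prod_i m_i(\mathrm{id})$, against every dynamic mechanism whose recommended strategies form an equilibrium at all profiles of distributions.

**Participation.** Our impossibility results hold a fortiori under stronger participation constraints. Our constructions use the ex-ante constraint of BKR's model.

**Cases not covered.** Theorem 1(b) leaves out degenerate games, and we have not optimized its exponent. Theorem 3 leaves out allocations that are neither flat nor increasing at a positive rate near $a$. It also leaves out the hidden-cost model with excluded types, where $R'(0)=\infty$ violates Assumption 2.

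## 7. Conclusion

Minimax optimality of a static mechanism covers two different situations. In one, any gain from dynamics is paid for at another distribution. In the other, a linear gain is available almost for free. The linking test separates them in finite games, and pooling at the bottom separates them in regular screening problems. The test has size exponential in $k$, and whether it can be run in polynomial time is open.

## Appendix A. Proofs for Section 3

### A.1. Two Lemmas

Let $\zeta$ be a random variable on a finite set or on $[0,1]$. For a Borel map $\xi$ from that space to $\Theta$, let $F_\xi$ be the law of $\xi(\zeta)$. Extend $u$ and $v$ to lotteries by taking expectations.

**Lemma 1 (Relabeling).** *For every mechanism $A$ there are lotteries $\Lambda_\xi(z)$ such that, for all $\xi$ and $\xi'$,*
$$\Pi(A,F_\xi,T)=T\,\mathbb E\,u(\xi(\zeta),\Lambda_\xi(\zeta)),$$
$$\mathbb E\,v(\xi(\zeta),\Lambda_\xi(\zeta))\ge\max\{0,\ \mathbb E\,v(\xi(\zeta),\Lambda_{\xi'}(\zeta))\}.$$

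*Proof.* Let $\zeta_1,\dots,\zeta_T$ be independent copies of $\zeta$. Run the recommended strategy of type $F_\xi$ on the shocks $\xi(\zeta_t)$. Let $\Lambda_\xi(z)$ be the average over $t$ of the conditional law of $\omega_t$ given $\zeta_t=z$. The tower rule gives the identity. It also shows that the left side of the inequality is the agent's utility per round, which is nonnegative because he may quit.

Type $F_\xi$ can deviate as follows. On seeing $\theta_t$, he draws $\zeta_t$ from the law of $\zeta$ given $\xi(\zeta)=\theta_t$. He then acts as type $F_{\xi'}$ would with shock $\xi'(\zeta_t)$. The $\zeta_t$ are independent copies of $\zeta$, so $(\zeta_t,\omega_t)_{t\le T}$ has the law used to define $\Lambda_{\xi'}$. The deviation earns $\mathbb E\,v(\xi(\zeta),\Lambda_{\xi'}(\zeta))$ per round, and it cannot be profitable. ∎

**Lemma 2 (Arrow, Barankin and Blackwell 1953).** *If $P\subset\mathbb R^N$ is a polyhedron with $P\cap\mathbb R^N_+=\{0\}$, then some strictly positive probability vector $m$ satisfies $m\cdot g\le0$ on $P$.*

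*Proof.* The program $\max\{\mathbf 1\cdot g:g\in P,\ g\ge0\}$ has value zero. Dualizing $g\ge0$ gives $\lambda\ge0$ with $(\mathbf 1+\lambda)\cdot g\le0$ on $P$. Normalize $\mathbf 1+\lambda$. ∎

### A.2. Proof of Theorem 1

**Part (a).** The vectors $g_Y$ form a polyhedron, which contains $0$ because $Y_j(\tau)=x_{\tau_j}$ satisfies (1). Since $S$ passes the test, Lemma 2 gives a full-support $m$ with $m\cdot g_Y\le0$ for every linked mechanism $Y$.

Given $A$, $F$ and $T$, apply Lemma 1 with $\zeta\sim F$ and set
$$Y_j(\tau)=F(j)\Lambda_\tau(j)+(1-F(j))\,x_{\tau_j}\in X.$$
The first summands satisfy (1) by Lemma 1. The second summands satisfy (1) because $S$ is IC and IR. Hence $Y$ is a linked mechanism, and
$$g_Y(\tau)=\sum_jF(j)\,u_{\tau_j}\big(\Lambda_\tau(j)-x_{\tau_j}\big)=\mathrm{Gain}(A,\tau F,T)/T.$$
This proves (2). Isolating the term $\tau=\mathrm{id}$ gives (3).

**Part (b).** Fix a linked mechanism $Y$ with $g_Y\ge0$ and $g_Y(\tau^*)=kc_1>0$ for some $\tau^*$. Constants in $O(\cdot)$ depend on neither $F$ nor $T$.

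*Step 1: Averaging.* For $G\in\Delta(\Theta)$, let
$$z_G(\theta)=\frac1k\sum_j\mathbb E\,Y_j(\theta,\tau_{-j}),$$
where $\theta$ occupies coordinate $j$ and the other coordinates are i.i.d. from $G$. This is a polynomial in $G$, hence bounded and Lipschitz.

Let $\pi$ be a coupling of $F$ and $G$. Average (1) over $k$ independent pairs $(\tau_j,\tau_j')\sim\pi$ to obtain
$$\sum_\theta F(\theta)v_\theta z_F(\theta)\ \ge\ \max\Big\{0,\ \sum_{\theta,\theta'}\pi(\theta,\theta')v_\theta z_G(\theta')\Big\}. \tag{4}$$
With the coordinates of $\tau$ i.i.d. from $F$, we also have
$$\sum_\theta F(\theta)u_\theta\big(z_F(\theta)-x_\theta\big)=\tfrac1k\,\mathbb E\,g_Y(\tau)\ge c_1\min_\theta F(\theta)^k. \tag{5}$$

*Step 2: The mechanism.* Call a shock *positive* if some outcome gives the agent positive utility at that shock. A positive shock exists. Otherwise Assumption 1 and IR would force $Y\equiv0$ and $x\equiv0$, contradicting $g_Y(\tau^*)>0$.

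Form a finite menu consisting of $0$ and one such outcome for each positive shock. Let $f_\theta$ be the favorite item of shock $\theta$. Let $s_\theta=x^\circ+\varrho\, v_\theta/\|v_\theta\|$, where the closed ball of radius $\varrho>0$ about $x^\circ$ lies in $X$. By Assumption 1 there is $\gamma>0$ such that
$$v_\theta(s_\theta-s_{\theta'})\ge\gamma\ \text{ for }\theta\ne\theta',\qquad v_\theta f_\theta\ge\gamma\ \text{ for positive }\theta.$$
Put $\eta=T^{-1/6}/2$ and
$$\tilde z_G(\theta)=(1-\eta-\eta^2)z_G(\theta)+\eta f_\theta+\eta^2s_\theta,\qquad J(F)=\sum_\theta F(\theta)v_\theta\tilde z_F(\theta).$$

In Round 0 of $A_T$, the agent quits or chooses $G$ with $TG$ integral. He must then report each $\theta$ exactly $TG(\theta)$ times, and a report $\theta$ yields the lottery $\tilde z_G(\theta)$. This is a finite decision problem, so we can recommend an optimal strategy for each $F$. It suffices to analyze pure optimal strategies.

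*Step 3: Optimal strategies rarely lie.* Consider a strategy that chooses $G$. Let $\pi(\theta,\theta')$ be the expected fraction of rounds with shock $\theta$ and report $\theta'$, and let $\ell=\pi(\theta\neq\theta')$. Then $\pi$ couples $F$ and $G$. By (4) and the choice of $f$ and $s$, the agent's utility per round is at most
$$J(F)-\gamma\eta^2\ell. \tag{6}$$

Alternatively, he can choose $G$ with $\|G-F\|_\infty\le1/T$ and report truthfully whenever the quota allows. Number the shocks in the order in which their quotas run out. Let $N_i$ count the occurrences of shock $i$, and let $\ell_i$ count the lies told at that shock. A false report of $i$ can come only from an earlier shock, so
$$\ell_i\le|N_i-TG(i)|+\sum_{j<i}\ell_j.$$
The total number of lies is therefore at most $2^k\sum_i|N_i-TG(i)|$, whose mean is $O(\sqrt T)$. This strategy earns at least $J(F)-O(\eta^3)$ per round. By (6), every optimal strategy that participates has $\ell=O(\eta)$.

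*Step 4: The principal's utility.* If the agent participates, then $\|F-G\|_1\le2\ell=O(\eta)$. The principal's utility per round is thus $\sum_\theta F(\theta)u_\theta z_F(\theta)+O(\eta)$, and (5) gives the claim.

If quitting is optimal, Step 3 gives $J(F)\le O(\eta^3)$. Let $F^+$ be the probability of the positive shocks. By (4), $J(F)\ge\gamma\eta F^+-O(\eta^2)$, so $F^+=O(\eta)$. IR forces $x_\theta=0$ at every other shock, so the gain per round is at least $-O(\eta)$. Since $\min_\theta F(\theta)\le F^+$, the claim holds in this case too. ∎

### A.3. Proofs for Section 3.3

*Proof of Proposition 1.* Suppose that $S$ passes the test. Take $y_\theta\in Q_\theta$ with $\sum_\theta v_\theta y_\theta=0$. Start from $Y_j(\tau)=x_{\tau_j}$ and change only the identity profile, to $Y_j(\mathrm{id})=x_j+\varepsilon y_j$. No truthful utility changes.

If $\tau_j\in N(j)$ for all $j$, the payoff of $\tau$ from reporting $\mathrm{id}$ changes by $\varepsilon\sum_jv_{\tau_j}y_j\le\varepsilon\sum_jv_jy_j=0$. Every other $\tau$ strictly preferred truth to that report before the change. Thus $Y$ is a linked mechanism for small $\varepsilon>0$, and the test implies $\sum_\theta u_\theta y_\theta\le0$.

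The cones $Q_\theta$ are polyhedral. Dualizing the constraint $\sum_\theta v_\theta y_\theta=0$ therefore gives $\kappa$ with $\sum_\theta(u_\theta+\kappa v_\theta)y_\theta\le0$ on $\prod_\theta Q_\theta$. This $\kappa$ is a shadow price at every shock. ∎

*Proof of Theorem 2.* For (a), apply Lemma 2 to the payoff differences of single-round mechanisms. It shows that $S$ is optimal for some full-support prior $\mu$. Take $m$ from Proposition 3 with $n=1$, which is proved independently in Appendix C. Since its marginals equal $\mu$,
$$\sum_\tau m(\tau)\Pi(S^{\times T},\tau F,T)=TV(\mu)\ge\sum_\tau m(\tau)\Pi(A,\tau F,T).$$
This is (2), and (3) follows.

For (b), both an increase and a decrease of the payment lie in $Q_\theta$. The only possible shadow price at $\theta$ is therefore $\alpha_\theta$, and Proposition 1 applies. ∎

*Proof of Corollary 1.* Participation gives $\mathrm{OPT}(F,T)\le T\,\mathbb E_F\max_\omega[u^0(\omega)+\alpha v^0(\theta,\omega)]$. Equality is attained by pricing $\omega$ at $-u^0(\omega)/\alpha$ and charging an entry fee equal to the agent's expected surplus. Hence OPT is linear in $F$, and $S^{\times T}$ has regret $rT$ at every $F$. Thus $\mathrm{Gain}=rT-\mathrm{Regret}$ and $\mathrm{Loss}\le\epsilon$. Apply (3). ∎

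## Appendix B. Proof of Theorem 3

### B.1. Part (a)

We may assume $a'<b$. Suppose that $\mathrm{Loss}(A,T)\le\epsilon T$. Apply Lemma 1 with $\zeta$ uniform on $[0,1]$, and regard each $\xi$ as a random variable. Every $F$ is the law of some $\xi$.

Let $x_\xi$ be the expected quantity under $\Lambda_\xi(\zeta)$, and let $U(\xi)$ be the agent's utility per round. Lemma 1 gives
$$U(\xi)\ge0,\qquad U(\xi')\ge U(\xi)+\mathbb E[(\xi'-\xi)x_\xi]. \tag{7}$$
So $U$ is convex and $\bar q$-Lipschitz in $L^1$. Define
$$W(\xi)=\epsilon+\mathbb E\,U_S(\xi)-U(\xi),$$
which is bounded and $2\bar q$-Lipschitz in $L^1$.

Let $\sigma(\theta,x)=\theta x-c(x)-\theta q(\theta)+c(q(\theta))$. Assumption 2 gives $\sigma(\theta,x)\le h(\theta)(x-q(\theta))$. The principal's utility is surplus minus rent. By Jensen's inequality for $c$, her gain per round $g(\xi)$ therefore satisfies
$$0\le g(\xi)+\epsilon\le\mathbb E\,\sigma(\xi,x_\xi)+W(\xi). \tag{8}$$

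*Step 1: The flow.* Let $H(\theta)=\int_a^\theta dt/h(t)$ and $\phi_s(\theta)=H^{-1}(\min\{H(\theta)+s,H(b)\})$, with $\phi_s(b)=b$. The path $s\mapsto\phi_s(\theta)$ is $\|h\|_\infty$-Lipschitz and has right derivative $h(\phi_s(\theta))$.

Put $\xi_s=\phi_s(\xi)$. Then $s\mapsto W(\xi_s)$ is Lipschitz. By (7), dominated convergence and (8), for almost every $s$,
$$\frac{d}{ds}W(\xi_s)\le-\mathbb E\big[h(\xi_s)(x_{\xi_s}-q(\xi_s))\big]\le W(\xi_s).$$
Consequently
$$W(\phi_s(\xi))\le e^sW(\xi)\qquad\text{for all }s\ge0. \tag{9}$$
Since $W$ is bounded, letting $s\to\infty$ shows that $W\ge0$.

*Step 2: An upper bound on $W$.* Let $\bar a=(a+a')/2$ and $s_0=H(\bar a)$. Let $M_j$ be the supremum of $W(\xi)$ over all $\xi$ with $H(\xi)\le H(a')+js_0$ everywhere.

For the constant variables $a$ and $\bar a$, (7) and (9) give $W(a)\le\epsilon$ and $W(\bar a)\le e^{s_0}\epsilon$. Because $U_S$ is affine on $[a,a']$, the function $W$ is concave along any segment on which values move only within $[a,a']$. For $\xi\le a'$ it follows that
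$$W(\xi)+W(a+a'-\xi)\le2W(\bar a).$$
As $W\ge0$, we obtain $M_0\le2e^{s_0}\epsilon$.

Now let $H(\xi)\le H(a')+js_0$ with $j\ge1$. Put $\hat\xi=\max\{\xi,a'\}$ and $\tilde\xi=(\xi+\hat\xi)/2\ge\bar a$. Concavity and $W(\hat\xi)\ge0$ give $W(\xi)\le2W(\tilde\xi)$.

The variable $\xi^-=H^{-1}(H(\tilde\xi)-s_0)$ is well defined. It satisfies $\phi_{s_0}(\xi^-)=\tilde\xi$ and $H(\xi^-)\le H(a')+(j-1)s_0$. By (9), $M_j\le2e^{s_0}M_{j-1}$, so
$$M_j\le(2e^{s_0})^{j+1}\epsilon.$$

If $H(b)<\infty$, a single $j$ covers every $\xi$, and $W\le w(\epsilon):=C\epsilon$. Otherwise, truncate $\xi$ at $b_j=H^{-1}(H(a')+js_0)$ to get
$$W\le w(\epsilon):=\inf_j\big\{(2e^{s_0})^{j+1}\epsilon+2\bar q(b-b_j)\big\},$$
where $b_j\uparrow b$. In both cases $w(0)=w(0+)=0$.

*Step 3: From rents to gains.* For $0<\delta\le1$, let $\beta(\delta)=\delta+\sup_{|\theta-\theta'|\le\delta}|q(\theta)-q(\theta')|$. Let $I$ be the event $\{\xi\le b-\delta,\ x_\xi>q(\xi)\}$. Applying (7) to $\xi'=\xi+\delta\mathbf 1_I$ gives
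$$\delta\,\mathbb E[(x_\xi-q(\xi))\mathbf 1_I]-\delta\beta(\delta)\le W(\xi)-W(\xi')\le w(\epsilon).$$
So the event $\{\xi\le b-\delta\}$ contributes at most $\|h\|_\infty(w(\epsilon)/\delta+\beta(\delta))$ to $\mathbb E\,\sigma(\xi,x_\xi)$.

Since $h(b)=0$, the quantity $q(b)$ maximizes $bx-c(x)$. For $\theta>b-\delta$ this gives
$$\sigma(\theta,x)\le\bar q\delta+[bq(b)-c(q(b))]-[bq(\theta)-c(q(\theta))]\le C\beta(\delta).$$
By (8), after enlarging $C$,
$$g(\xi)\le\psi(\epsilon):=\inf_{0<\delta\le1}C\big(w(\epsilon)/\delta+\beta(\delta)\big).$$
No constant depends on $A$, $T$ or $\xi$, and $\psi(0)=\psi(0+)=0$. If $q$ is Lipschitz and $H(b)<\infty$, taking $\delta=\min\{\sqrt\epsilon,1\}$ for $\epsilon>0$ gives the stated rate. ∎

### B.2. Part (b)

On $(a,a')$ the allocation is interior, so Assumption 2 gives $\theta-c'(q(\theta))=h(\theta)$. By continuity, $\lambda:=a-c'(q(a))=h(a)>0$. Choose $a''=a+\delta\le a'$ with $0<\delta\le1$ so small that $a-c'(q(a''))-\delta\ge\lambda/2$. Define
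$$q_0(\theta)=\int_a^\theta(a''-t)_+\,dt,\qquad p_0(\theta)=\int_a^\theta t\,q_0'(t)\,dt.$$
Let $M$ bound $c''$ on $[q(a),q(b)]$, and fix $0<\eta\le\gamma$ with $\eta M\le\lambda/4$.

The agent reports $y\in[a,b]$ in Round 0. In each round, a report $\theta$ then yields
$$\text{quantity }\ q(\theta)-\eta q_0(\theta)+\eta q_0(y),\qquad\text{payment }\ p(\theta)-\eta p_0(\theta)+\eta p_0(y).$$

Both $q-\eta q_0$ and $\eta q_0$ are nonnegative and nondecreasing. Their payments satisfy the envelope formula with zero rent at $a$, so each is an IC/IR mechanism. The agent's utility is additive across the two, and the second depends on $F$ only through its mean. It is therefore optimal to participate, report $y=\mathbb E_F\theta$, and report every shock truthfully. The quantity is monotone in both reports, so it lies in $[q(a),q(b)]$.

Write $\hat\theta=\min\{\theta,a''\}$ and $\hat y=\min\{y,a''\}$. Let $\Delta=q_0(\theta)-q_0(y)=q_0(\hat\theta)-q_0(\hat y)$, so that $|\Delta|\le|\hat\theta-\hat y|$. Put $c_0=c'(q(\hat y))$. Monotonicity of $c'\circ q$ and $q_0$ gives $c'(q(\theta))\Delta\ge c_0\Delta$. By Taylor's theorem,
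$$c(q(\theta))-c(q(\theta)-\eta\Delta)\ge\eta c_0\Delta-\tfrac12M\eta^2\Delta^2.$$
With $B=p_0-c_0q_0$, the gain per round is therefore at least
$$\eta\big(B(y)-\mathbb E B(\theta)\big)-\tfrac12M\eta^2\,\mathbb E(\hat\theta-\hat y)^2.$$

The function $B$ is $C^1$ and is constant above $a''$. On $(a,a'')$ it satisfies $B''(t)=(a''-t)-(t-c_0)\le-\lambda/2$. Hence
$$B(y)+B'(y)(\theta-y)-B(\theta)\ge\tfrac\lambda4(\hat\theta-\hat y)^2.$$
The linear term has mean zero. The gain per round is thus at least $\frac{\eta\lambda}8\,\mathbb E(\hat\theta-\hat y)^2\ge\frac{\eta\lambda}8\mathrm{Var}_F(\hat\theta)$. ∎

## Appendix C. Proofs for Sections 5 and 6

### C.1. Proof of Proposition 2

Let $y=\mathbb E_F\theta$, so that $\mathrm{OPT}(F,T)=Ty$. The static rent is $U_S(\theta)=\rho\theta\ln\theta$. Put $K=\rho\ln b\,(\ln b-1-\ln\ln b)\ge0$, and offer two plans in Round 0.

- Under the first, the agent makes one report, which $S$ applies in every round. He optimally reports $y$. Per round, he obtains $\rho y\ln y\ge0$ and pays $\rho y$.
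- Under the second, he pays a fee $K$ per round and uses $S$ freely. Per round, he obtains $\rho\,\mathbb E[\theta\ln\theta]-K$ and pays $\rho y+K$ in expectation.

Revenue is at least $\rho y$ per round under either plan.

Let $F_0$ be supported on $\{1,b\}$ with mean $\ln b$. Then $\mathbb E[\theta\ln\theta]>(\ln b-1)\ln b$, so this type strictly prefers the second plan. He pays $\rho\ln b\,(\ln b-\ln\ln b)$ per round, which is the stated share. ∎

### C.2. Proof of Proposition 3

*Step 1: Duality.* Write the single-round program in terms of outcome lotteries and interim utilities $U_i(\theta_i)\ge0$. Its objective is $\mathbb E[u^0+\alpha\sum_iv_i^0]-\alpha\sum_i\mathbb E U_i$, and its IC constraints are
$$U_i(\theta_i')-U_i(\theta_i)\ge\mathbb E\big[v_i^0(\theta_i',\omega)-v_i^0(\theta_i,\omega)\mid\theta_i\big].$$
The program is feasible and bounded. Write the optimal multiplier of this constraint as $\mu_i(\theta_i)L_i(\theta_i,\theta_i')\ge0$. View $L_i$ as a Markov generator, with
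$$(L_if)(\theta_i)=\sum_{\theta_i'\ne\theta_i}L_i(\theta_i,\theta_i')\big(f(\theta_i')-f(\theta_i)\big).$$
The coefficient vector of $U_i$ in the Lagrangian is $\mu_iL_i-\alpha\mu_i$. Strong duality therefore gives
$$\nu_i:=\alpha\mu_i-\mu_iL_i\ge0,\qquad V(\mu)=\mathbb E_{\theta\sim\mu}\max_\omega\Big[u^0+\sum_i(\alpha v_i^0-L_iv_i^0)\Big](\theta,\omega). \tag{10}$$

*Step 2: The prior.* This step follows Carroll (2017). Let $\mathcal L_i$ generate $|\Theta_i|$ independent copies of the $L_i$-chain, viewed as one chain on $\Theta_i^{\Theta_i}$.

If $\alpha>0$, start the coordinates independently from the probability vector $\nu_i/\alpha$. Let $m_i$ be the law of the chain at an independent exponential time of rate $\alpha$. Each marginal is $\nu_i(\alpha I-L_i)^{-1}=\mu_i$. Since $\mu_i$ has full support, every state is reachable, and so has positive probability at every positive time. Hence $m_i$ has full support. Also, $\alpha m_i-m_i\mathcal L_i$ equals $\alpha$ times the initial law.

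If $\alpha=0$, then $\nu_i$ is nonnegative with total mass zero, so $\mu_i$ is stationary. Let $m_i$ be the product of copies of $\mu_i$.

In both cases,
$$\alpha m_i-m_i\mathcal L_i\ge0. \tag{11}$$

*Step 3: The bound.* Fix an equilibrium. Generate agent $i$'s shocks as $\tau_i(\zeta_{it})$, with independent $\zeta_{it}\sim F_i$. Let $(\zeta,\theta,\omega)$ be the latent variables, shocks and outcome in a uniformly random round. Then $\theta\sim\mu$, because every marginal of $m_i$ is $\mu_i$ and agents are independent.

Let $\mathcal U_i(\tau_i)\ge0$ be agent $i$'s expected utility per round given $\tau_i$. Suppose $\tau_i'$ differs from $\tau_i$ only in coordinate $j$. The deviation in Lemma 1, with the other agents' strategies held fixed, gives
$$\mathcal U_i(\tau_i')-\mathcal U_i(\tau_i)\ge\mathbb E\Big[\mathbf 1\{\zeta_i=j\}\big(v_i^0(\tau_i'(j),\omega)-v_i^0(\tau_i(j),\omega)\big)\ \Big|\ \tau_i\Big].$$
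Multiply by $L_i(\tau_i(j),\tau_i'(j))$ and sum over $j$ and $\tau_i'(j)$. This yields
$$\mathcal L_i\mathcal U_i(\tau_i)\ge\mathbb E[L_iv_i^0(\theta_i,\omega)\mid\tau_i].$$
By (11) and $\mathcal U_i\ge0$,
$$\alpha\,\mathbb E\,\mathcal U_i\ge\mathbb E\,\mathcal L_i\mathcal U_i\ge\mathbb E\,L_iv_i^0(\theta_i,\omega).$$
The principal's utility per round is therefore
$$\mathbb E\Big[u^0+\alpha\sum_iv_i^0\Big]-\alpha\sum_i\mathbb E\,\mathcal U_i\ \le\ \mathbb E\Big[u^0+\sum_i(\alpha v_i^0-L_iv_i^0)\Big]\ \le\ V(\mu),$$
where the last step is (10). ∎
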